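# Sharp multiplier counts in necessary and sufficient optimality conditions for generalized convex programs with vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel and Kanzow showed that, under generalized convexity, one multiplier with suitable signs certifies local or global optimality in a mathematical program with vanishing constraints (MPVC). Their conditions are not necessary. The exact conditions obtained by decomposition into branches use up to $2^l$ multipliers for $l$ vanishing constraints. We give exact conditions whose size is bounded in terms of the number $n$ of variables alone. We assume that the equality constraints and the functions that switch constraints off are affine, and that the remaining functions are pseudoconvex. If a level set is bounded and the MPVC-Guignard constraint qualification holds at the global minimizers, global optimality is characterized by at most $\lfloor e\,(n+1)!\rfloor-1$ first-order systems. If that qualification holds at a given point, its local optimality is characterized by at most $\lfloor e\,n!\rfloor$ M-multipliers. Both numbers are best possible for every $n\ge1$.

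**Keywords:** mathematical programs with vanishing constraints, global optimality conditions, M-stationarity, Helly-type theorems, second-order optimality conditions

**MSC 2020:** 90C30, 90C33, 90C46, 52A35

## 1. Introduction

This paper deals with the *mathematical program with vanishing constraints* (MPVC)

$$
\begin{aligned}
\min\ f(x)\quad\text{s.t.}\quad & g_i(x)\le 0 && (i=1,\dots,m),\\
& h_j(x)=0 && (j=1,\dots,p),\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0 && (i=1,\dots,l),
\end{aligned}\tag{1}
$$

with continuously differentiable data on $\mathbb R^n$, $n\ge 1$. The model goes back to Achtziger and Kanzow [1]. Its feasible set $X$ can be nonconvex, and even disconnected, under the following assumption, which we impose only where stated.

**(C)** The functions $f,g_i,G_i$ are pseudoconvex, and the functions $h_j,H_i$ are affine.

Hoheisel and Kanzow [11, Theorem 3.3] nevertheless obtained a first-order sufficient condition. Under generalized convexity, an M-stationary point is a local minimizer if its multiplier satisfies $\eta_i^G=0\le\eta_i^H$ for all biactive indices. It is a global minimizer if these relations hold for all indices. Neither condition is necessary, even for affine data.

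The known exact conditions use many multipliers. Piecewise stationarity takes one multiplier for each branch of the feasible set, see [20, 14] and, for M-multipliers in complementarity-constrained programs, [21]. Gfrerer's extended M-stationarity [8] takes one for each critical direction. For global optimality, the disjunctive dual of Balas [5] again has one multiplier per branch. Wolfe and Mond–Weir duals of (1) with a single multiplier are studied in [19].

There can be $2^l$ branches. We show that the number of multipliers needed is bounded independently of $l$, $m$ and $p$, and we determine the best bound. Put

$$
a_n:=\sum_{k=0}^n\frac{n!}{k!}.
$$

Then $a_0=1$, and $a_n=1+na_{n-1}=\lfloor e\,n!\rfloor$ for $n\ge1$. Our results are the following.

* Under (C), boundedness of a level set and MPVC-GCQ at the global minimizers, global optimality is characterized by at most $a_{n+1}-1$ first-order systems. Without the constraint qualification, the same number certifies every strict lower bound on the optimal value (Theorem 4.3).
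* Under (C) and MPVC-GCQ at the point in question, local optimality is characterized by at most $a_n$ M-multipliers. Necessity holds without (C) (Theorem 4.6).
* Both bounds are attained by affine programs in every dimension (Theorem 5.2).

For example, under the first set of assumptions, 15 systems certify a global minimizer in the plane however many vanishing constraints there are, whereas 14 may not. The theorem of Hoheisel and Kanzow is the one-multiplier case of our sufficient condition.

Several ingredients have precedents. Dual solutions are read as logical clauses that exclude many branches at once in [13]. Branching on the few constraints that determine an optimum is a technique of Matoušek [18]. Optimality certificates whose size is a Helly number appear in [4, 6], in particular for mixed-integer programs. To our knowledge, the bounds above and their sharpness are new.

Section 2 collects definitions. Section 3 contains the sufficient condition, Section 4 its converses and Section 5 the lower bounds. Section 6 draws a second-order consequence, and Section 7 has some final remarks.

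We write $[l]:=\{1,\dots,l\}$ and $t_+:=\max\{t,0\}$, and we use the Euclidean norm.

## 2. Preliminaries

For $x^*\in X$, let $I_g:=\{i\mid g_i(x^*)=0\}$, $I_+:=\{i\mid H_i(x^*)>0\}$ and $I_0:=\{i\mid H_i(x^*)=0\}$. A second subscript records the sign of $G_i(x^*)$, so that

$$
I_+=I_{+0}\cup I_{+-},\qquad I_0=I_{0+}\cup I_{00}\cup I_{0-}.
$$

The *terms* of a vector $\nu=(\lambda,\mu,\eta^G,\eta^H)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^l\times\mathbb R^l$ are the functions

$$
\lambda_ig_i,\qquad \mu_jh_j,\qquad \eta_i^GG_i,\qquad -\eta_i^HH_i .
$$

The MPVC-Lagrangian $L(\cdot,\nu)$ is the sum of $f$ and all terms of $\nu$.

**Definition 2.1.** A vector $\nu$ is a *weak multiplier* at $x^*\in X$ if $\nabla_xL(x^*,\nu)=0$ and

$$
\begin{gathered}
\lambda\ge0,\quad \lambda_i=0\ \ (i\notin I_g),\qquad \eta^G\ge0,\quad \eta_i^G=0\ \ (i\notin I_{+0}\cup I_{00}),\\
\eta_i^H=0\ \ (i\in I_+),\qquad \eta_i^H\ge0\ \ (i\in I_{0-}).
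\end{gathered}
$$

It is an *M-multiplier* if, in addition, $\eta_i^G\eta_i^H=0$ for all $i\in I_{00}$.

**Definition 2.2.** Let $Z\subseteq I\subseteq[l]$. A vector $\nu$ *serves $Z$ in $I$* if

$$
\eta_i^G=0\quad(i\in Z),\qquad \eta_i^H\ge0\quad(i\in I\setminus Z).
$$

A family of vectors is *complete on $I$* if every $Z\subseteq I$ is served in $I$ by one of its members.

For $Z\subseteq I_{00}$, the *branch* NLP$(Z)$ at $x^*$ is the problem of minimizing $f$ subject to $g\le0$, $h=0$ and

$$
H_i=0\quad(i\in I_{0+}\cup Z),\qquad H_i\ge0,\ \ G_i\le0\quad(i\notin I_{0+}\cup Z).
$$

The feasible sets of the branches contain $x^*$, lie in $X$, and together cover $X$ near $x^*$. The KKT multipliers of NLP$(Z)$ at $x^*$, padded with zeros, are exactly the weak multipliers that serve $Z$ in $I_{00}$.

Let $\mathcal L_Z$ be the linearized cone of NLP$(Z)$ at $x^*$. The MPVC-linearized cone is $\mathcal L_{\rm MPVC}(x^*)=\bigcup_Z\mathcal L_Z$. The qualification *MPVC-GCQ* [12] requires this cone and the tangent cone of $X$ at $x^*$ to have the same polar. It holds whenever $g,h,G,H$ are affine. At a local minimizer it implies

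$$
\nabla f(x^*)^Td\ge0\qquad\forall\, d\in\mathcal L_{\rm MPVC}(x^*).\tag{2}
$$

The next lemma is the branchwise description of (2), which we do not claim as new. The passage to M-multipliers adapts an argument of Harder [10] for complementarity constraints.

**Lemma 2.3.** *For $x^*\in X$, the following are equivalent:*

(a) *Condition* (2) *holds.*

(b) *Every $Z\subseteq I_{00}$ is served in $I_{00}$ by a weak multiplier.*

(c) *Every $Z\subseteq I_{00}$ is served in $I_{00}$ by an M-multiplier.*

*Proof.* Farkas' lemma, applied to each $\mathcal L_Z$, shows that (a) and (b) are equivalent. Clearly (c) implies (b).

Assume (b), and choose a weak multiplier $\nu^Z$ serving $Z$ for each $Z$. Fix $Z$ and put $R:=I_{00}\setminus Z$. For $t\in[0,1]^R$, the convex combination

$$
\nu(t):=\sum_{S\subseteq R}\ \prod_{i\in S}t_i\prod_{i\in R\setminus S}(1-t_i)\ \nu^{Z\cup S}
$$

is a weak multiplier with $\eta_i^G(t)=0$ for $i\in Z$. For $i\in R$, we have $\eta_i^H(t)\ge0$ if $t_i=0$, and $\eta_i^G(t)=0$ if $t_i=1$.

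By Brouwer's theorem, some $t$ equals the projection of $(t_i+\eta_i^H(t))_{i\in R}$ onto $[0,1]^R$. Let $i\in R$. If $\eta_i^H(t)<0$, then $t_i=0$, which is impossible. If $\eta_i^H(t)>0$, then $t_i=1$ and hence $\eta_i^G(t)=0$. Thus $\nu(t)$ is an M-multiplier serving $Z$. □

A function is *quasiconvex* if its sublevel sets are convex. For differentiable quasiconvex $\varphi$, the inequality $\varphi(x)\le\varphi(y)$ implies $\nabla\varphi(y)^T(x-y)\le0$. A function $\varphi$ is *pseudoconvex at $y$* if $\nabla\varphi(y)^T(x-y)\ge0$ implies $\varphi(x)\ge\varphi(y)$, and *pseudoconvex* if this holds at every $y$. Pseudoconvex functions are quasiconvex [16].

## 3. A first-order sufficient optimality condition

A certificate of global optimality may need information from points other than $x^*$. We therefore use first-order systems of Mond–Weir type at arbitrary points.

**Definition 3.1.** A *dual tuple* is a triple $(y,\alpha,\nu)$ with $y\in\mathbb R^n$, $\alpha\in\{0,1\}$, $\lambda\ge0$ and $\eta^G\ge0$ such that

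$$
\alpha\nabla f(y)+\sum_{i=1}^m\lambda_i\nabla g_i(y)+\sum_{j=1}^p\mu_j\nabla h_j(y)+\sum_{i=1}^l\big(\eta_i^G\nabla G_i(y)-\eta_i^H\nabla H_i(y)\big)=0,\tag{3}
$$

all terms of $\nu$ are nonnegative at $y$, and, if $\alpha=0$, at least one term is positive at $y$. Its *value* is $f(y)$ if $\alpha=1$ and $+\infty$ if $\alpha=0$.

The tuple is *admissible* if all terms are quasiconvex and the following holds. If $\alpha=1$, then $f$ is pseudoconvex at $y$. If $\alpha=0$, then some term that is positive at $y$ is pseudoconvex at $y$.

Under (C), every dual tuple is admissible. Each weak multiplier $\nu$ at $x^*$ gives the dual tuple $(x^*,1,\nu)$. Definition 2.2 applies to tuples through their component $\nu$.

**Lemma 3.2.** *Let $(y,\alpha,\nu)$ be an admissible dual tuple whose terms are all nonpositive at $x\in\mathbb R^n$. Then $\alpha=1$ and $f(x)\ge f(y)$.*

*Proof.* Each term $\tau$ satisfies $\tau(x)\le0\le\tau(y)$, so $\nabla\tau(y)^T(x-y)\le0$. If $\alpha=0$, these numbers sum to zero by (3), so all of them vanish. A term that is positive and pseudoconvex at $y$ then satisfies $\tau(x)\ge\tau(y)>0$, a contradiction. Hence $\alpha=1$. Now (3) gives $\nabla f(y)^T(x-y)\ge0$, and so $f(x)\ge f(y)$. □

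**Theorem 3.3.** *Let $x^*\in X$ and $\gamma\in\mathbb R$.*

(a) *Suppose that a family of weak multipliers $\nu$ at $x^*$ is complete on $I_{00}$ and that the tuples $(x^*,1,\nu)$ are admissible. Then $x^*$ is a local minimizer of* (1).

(b) *Suppose that a family of admissible dual tuples of value at least $\gamma$ is complete on $[l]$. Then $f\ge\gamma$ on $X$. In particular, $x^*$ is a global minimizer if $\gamma=f(x^*)$.*

*Proof.* For (b), let $x\in X$ and take a tuple serving $Z:=\{i\mid H_i(x)=0\}$ in $[l]$. For $i\in Z$, we have $H_i(x)=0$ and $\eta_i^G=0$. For $i\notin Z$, we have $H_i(x)>0$, $G_i(x)\le0$ and $\eta_i^H\ge0$. Thus all terms are nonpositive at $x$, and Lemma 3.2 gives $f(x)\ge\gamma$.

For (a), every $x\in X$ near $x^*$ satisfies $H_i(x)=0$ for $i\in I_{0+}$ and $G_i(x)\le0$ for $i\in I_{+0}$. Take a member serving $\{i\in I_{00}\mid H_i(x)=0\}$ in $I_{00}$. Again all its terms are nonpositive at $x$, so $f(x)\ge f(x^*)$. □

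A single vector is complete on $I$ if and only if $\eta_i^G=0\le\eta_i^H$ for all $i\in I$. For $I=I_{00}$ and $I=[l]$, these are the sign hypotheses of [11, Theorem 3.3 (a)] and [11, Theorem 3.3 (b)], respectively. The convexity hypotheses made there then imply admissibility.

**Example 3.4.** Let $f(x)=(x_1-1)^2+(x_2-1)^2$, $H(x)=x_1$ and $G(x)=x_2$. It is observed in [11, Example 3.6] that the global criterion of that paper misses both global minimizers, $(0,1)$ and $(1,0)$. Their multipliers $(\eta^G,\eta^H)$ are $(0,-2)$ and $(2,0)$. The first serves $\{1\}$ in $[1]$, the second serves $\emptyset$, and both tuples have value 1. Hence Theorem 3.3 (b) certifies both points.

## 4. First-order characterizations of optimality

We now prove converses of Theorem 3.3 with families of bounded size. The idea is that a multiplier for one branch needs only few of the functions $G_i$. It serves every other branch under consideration unless one of those constraints vanishes. In that case we gain an equation $H_i=0$, and the dimension drops.

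Let $(v_i)_{i\in I}$ be a finite family in a real vector space of dimension $q$. Call $A\subseteq I$ *independent* if $(v_i)_{i\in A}$ is linearly independent, and put

$$
\bar A:=\{i\in I\mid v_i\in\operatorname{span}\{v_j\mid j\in A\}\}.
$$

**Lemma 4.1.** *Suppose that each independent $A$ is assigned a set $B(A)\subseteq I\setminus\bar A$ with $|B(A)|\le q-|A|$. Then there is a collection $\mathcal A$ of independent sets with the following properties.*

(a) *For every $Z\subseteq I$, some $A\in\mathcal A$ satisfies $A\subseteq Z$ and $B(A)\cap Z=\emptyset$.*

(b) *We have $|\mathcal A|\le1+\sum_{A\in\mathcal A}|B(A)|\le a_q$. The last inequality is strict if $|B(A)|<q-|A|$ for some $A\in\mathcal A$.*

*Proof.* Put

$$
\mathcal A_0:=\{\emptyset\},\qquad \mathcal A_{k+1}:=\{A\cup\{i\}\mid A\in\mathcal A_k,\ i\in B(A)\},\qquad\mathcal A:=\bigcup_k\mathcal A_k .
$$

The first inequality in (b) is immediate. The members of $\mathcal A_k$ are independent and have $k$ elements. By induction, $|\mathcal A_k|\le q!/(q-k)!$ for $k\le q$, and $\mathcal A_{q+1}$ is empty. The rest of (b) follows from

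$$
\sum_{A\in\mathcal A}|B(A)|\le\sum_{A\in\mathcal A}(q-|A|)\le\sum_{k=0}^{q-1}\frac{q!}{(q-k-1)!}=a_q-1 .
$$

For (a), start with $A=\emptyset$ and add an element of $B(A)\cap Z$ to $A$ as long as there is one. This stops after at most $q$ steps. □

The second lemma produces dual tuples without a constraint qualification.

**Lemma 4.2.** *Let $\Phi_0,\Phi_1$ be finite lists of continuously differentiable functions on $\mathbb R^n$, and let $V$ be an affine subspace. Suppose that $K:=\{x\mid\varphi(x)\le0\ \forall\varphi\in\Phi_0\}$ is bounded and meets $V$. Suppose also that at each point of $K\cap V$ some member of $\Phi_1$ is positive.*

*Then there are $y\in V$, members $\varphi_1,\dots,\varphi_s$ of the two lists with $1\le s\le\dim V+1$, and numbers $c_k>0$ such that all $\varphi_k(y)$ are positive and $\sum_kc_k\nabla\varphi_k(y)$ is orthogonal to $V-y$.*

*Proof.* Take $z\in K\cap V$ and a closed ball $D$ containing $K$ in its interior. The function $\psi_0:=\sum_{\varphi\in\Phi_0}\varphi_+^2$ has a positive minimum $\varepsilon$ on the boundary of $D$. Choose $\delta>0$ so small that $\psi:=\psi_0+\delta\sum_{\varphi\in\Phi_1}\varphi_+^2$ satisfies $\psi(z)<\varepsilon$.

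A minimizer $y$ of $\psi$ on $D\cap V$ lies in the interior of $D$, so $\nabla\psi(y)$ is orthogonal to $V-y$. By hypothesis, $\psi(y)>0$. Hence zero is a convex combination of the projections onto $V-y$ of those gradients $\nabla\varphi(y)$ for which $\varphi(y)>0$. Carathéodory's theorem completes the proof. □

The following is our main result.

**Theorem 4.3.** *Assume* (C), *let $x^*\in X$, and suppose that*

$$
K:=\{x\mid f(x)\le f(x^*),\ g(x)\le0,\ h(x)=0,\ H(x)\ge0\}
$$

*is bounded.*

(a) *The point $x^*$ is a global minimizer of* (1) *if and only if, for every $\gamma<f(x^*)$, there is a family of at most $a_{n+1}-1$ dual tuples of value at least $\gamma$ that is complete on $[l]$.*

(b) *Suppose that MPVC-GCQ holds at every global minimizer. Then $x^*$ is a global minimizer if and only if such a family exists for $\gamma=f(x^*)$.*

*Proof.* Sufficiency follows from Theorem 3.3 (b). For necessity, let $x^*$ be a global minimizer, put $f^*:=f(x^*)$, and let $\gamma\le f^*$. Equality is allowed only under the hypothesis of (b). Let $\Phi_0$ consist of $f-f^*$ and all functions $g_i$, $\pm h_j$, $-H_i$. This list defines $K$, and $x^*\in K$.

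We use Lemma 4.1 with $I=[l]$ and $v_i=H_i$ in the space of affine functions, so $q=n+1$. For independent $A$, put

$$
V_A:=\{x\mid H_i(x)=0\ (i\in A)\},\qquad E_A:=\operatorname{span}\{\nabla H_i\mid i\in A\}.
$$

All $H_i$ with $i\in\bar A$ vanish on $V_A$ and have their gradients in $E_A$. If $V_A\ne\emptyset$, then any constant linear combination of the $H_i$, $i\in A$, is zero. In that case $\dim E_A=|A|$ and $\dim V_A=n-|A|$.

For each independent $A$ we construct a dual tuple $w_A=(y,\alpha,\nu)$ of value at least $\gamma$. With $B(A):=\{i\mid\eta_i^G>0\}$, it will satisfy

$$
\eta_i^H\ge0\ \ (i\notin A),\qquad B(A)\cap\bar A=\emptyset,\qquad |B(A)|\le n+1-|A|,\tag{4}
$$

and

$$
|B(A)|\le n-|A|\qquad\text{if }\alpha=1\text{ and }V_A\ne\emptyset.\tag{5}
$$

*Case 1: $K\cap V_A=\emptyset$.* Apply Lemma 4.2 with $V=\mathbb R^n$ and $\Phi_1=(H_i)_{i\in A}$. Read the resulting equation $\sum_kc_k\nabla\varphi_k(y)=0$ as (3), giving the coefficient zero to all functions not selected. A function and its negative cannot both be positive at $y$. So every selected constraint gives a term $c_k\varphi_k$ that is positive at $y$.

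If $f-f^*$ is selected, rescale to obtain $\alpha=1$; then $f(y)>f^*\ge\gamma$. Otherwise put $\alpha=0$. We have $B(A)=\emptyset$, and $\eta_i^H<0$ is possible only for $i\in A$. Thus (4) and (5) hold.

*Case 2: $K\cap V_A\neq\emptyset$, but no point of this set satisfies*

$$
f(x)\le\gamma,\qquad G_i(x)\le0\quad(i\notin\bar A).\tag{6}
$$

Apply Lemma 4.2 with $V=V_A$, and let $\Phi_1$ consist of $f-\gamma$ and the $G_i$, $i\notin\bar A$. At most $n+1-|A|$ functions are selected, and $\sum_kc_k\nabla\varphi_k(y)\in E_A$. Read off the coefficients as in Case 1, and choose $\eta_i^H$, $i\in A$, so that (3) holds. The corresponding terms vanish at $y$ because $y\in V_A$.

If $f-f^*$ or $f-\gamma$ is selected, rescale to obtain $\alpha=1$. Then $f(y)>\gamma$, and at most $n-|A|$ of the $G_i$ are selected. Otherwise put $\alpha=0$. Again (4) and (5) hold.

*Case 3: some $y\in K\cap V_A$ satisfies* (6). Then $y\in X$, so $\gamma=f^*$ and $y$ is a global minimizer. The index sets taken at $y$ satisfy $I_{0+}\subseteq\bar A\subseteq I_0$. By MPVC-GCQ and Lemma 2.3, some weak multiplier $\nu$ at $y$ serves $\bar A\cap I_{00}$ in $I_{00}$. Hence $\eta_i^G=0$ for $i\in\bar A$ and $\eta_i^H\ge0$ for $i\notin\bar A$.

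Apply Carathéodory's theorem for cones in $\mathbb R^n/E_A$. It replaces $\eta^G$ by a nonnegative vector whose support lies in the old support and has at most $n-|A|$ elements, while $\sum_i\eta_i^G\nabla G_i(y)$ changes only by an element of $E_A$. Also set $\eta_i^H:=0$ for $i\in\bar A\setminus A$. Both changes can be compensated in (3) by adjusting $\eta_i^H$, $i\in A$. All terms still vanish at $y$. So $(y,1,\nu)$ is a dual tuple of value $\gamma$ satisfying (4) and (5).

Now take $\mathcal A$ from Lemma 4.1. If $A\subseteq Z$ and $B(A)\cap Z=\emptyset$, then $w_A$ serves $Z$ in $[l]$ by (4). Therefore $(w_A)_{A\in\mathcal A}$ is complete on $[l]$.

It remains to improve the count from $a_{n+1}$ to $a_{n+1}-1$. Choose $A\in\mathcal A$ as in Lemma 4.1 (a) for $Z=\{i\mid H_i(x^*)=0\}$. Then $x^*\in V_A$, and all terms of $w_A$ are nonpositive at $x^*$. Lemma 3.2 gives $\alpha=1$. By (5) and Lemma 4.1 (b), $|\mathcal A|\le a_{n+1}-1$. □

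The same counting gives a Helly-type statement that needs neither boundedness nor a constraint qualification. In contrast with the Helly-type theorem for unions of convex sets in [17], no bound on the number of convex pieces of the intersections is assumed.

**Theorem 4.4.** *Let $f,g_i,G_i$ be quasiconvex, let $h_j,H_i$ be affine, and let $x^*$ be a global minimizer of* (1). *Then there is a set $T\subseteq[l]$ with $|T|\le a_{n+1}-2$ such that $x^*$ remains a global minimizer when all product constraints $G_iH_i\le0$ with $i\notin T$ are deleted.*

*Proof.* Keep the notation $V_A$ and $\bar A$ of the preceding proof. Define the convex set $K'$ like $K$, but with $f(x)<f(x^*)$.

If $V_A=\emptyset$, put $B(A):=\emptyset$. Otherwise consider the convex sets $K'\cap V_A$ and $\{x\in V_A\mid G_i(x)\le0\}$, $i\notin\bar A$. They have no common point, since such a point would be feasible and better than $x^*$. By Helly's theorem in $V_A$, a subfamily of at most $n+1-|A|$ of them has no common point. Let $B(A)$ consist of the indices $i$ occurring in this subfamily.

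Take $\mathcal A$ from Lemma 4.1 and put $T:=\bigcup_{A\in\mathcal A}B(A)$. Suppose that $x\in K'$ satisfies the product constraints indexed by $T$. Choose $A$ by Lemma 4.1 (a) for $Z=\{i\mid H_i(x)=0\}$. Then $x\in K'\cap V_A$ and $G_i(x)\le0$ for $i\in B(A)$, a contradiction.

Finally, choose $A$ for $Z=I_0$. Then $x^*\in V_A$ and $G_i(x^*)\le0$ for $i\in B(A)$, so the subfamily must include $K'\cap V_A$. Hence $|B(A)|\le n-|A|$, and Lemma 4.1 (b) gives $|T|\le a_{n+1}-2$. □

**Remark 4.5.** (a) Boundedness cannot be dropped from Theorem 4.3. For $f(x)=-x$, $H(x)=x$ and $G(x)=e^{-x}$, we have $X=\{0\}$. A tuple serving $\emptyset$ would satisfy $\alpha+\eta^H+\eta^Ge^{-y}=0$ with nonnegative summands. All coefficients would then be zero, which Definition 3.1 excludes.

(b) In Theorem 4.4, affinity of $H_i$ cannot be weakened to quasiconvexity of $\pm H_i$. On $\mathbb R$, take $f(x)=x$, $g(x)=1-x$, $H_i(x)=(x-2i+2)_+^2$ and $G_i(x)=2i+1-x$. The global minimizer is $2l+1$, and the point $2i-1$ violates only the $i$th product constraint. So all $l$ product constraints are needed.

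For the local condition, the dimension can be replaced by a rank. At $x^*\in X$, let $E$ be the span of all $\nabla h_j(x^*)$ and of the $\nabla H_i(x^*)$, $i\in I_{0+}$. Put

$$
W:=E+\operatorname{span}\{\nabla G_i(x^*),\nabla H_i(x^*)\mid i\in I_{00}\},\qquad r:=\dim(W/E)\le n.\tag{7}
$$

**Theorem 4.6.** *Let $x^*\in X$.*

(a) *Condition* (2) *holds if and only if some family of at most $a_r$ M-multipliers at $x^*$ is complete on $I_{00}$. In particular, such a family exists at every local minimizer satisfying MPVC-GCQ.*

(b) *If* (C) *holds and MPVC-GCQ holds at $x^*$, then $x^*$ is a local minimizer if and only if such a family exists.*

*Proof.* A complete family gives (2) by Lemma 2.3. Conversely, assume (2). We use Lemma 4.1 with $I=I_{00}$, $q=r$, and with $v_i$ the class of $\nabla H_i(x^*)$ in $W/E$.

Let $A$ be independent. By Lemma 2.3, some M-multiplier serves $\bar A$ in $I_{00}$. Put $E_A:=E+\operatorname{span}\{\nabla H_i(x^*)\mid i\in A\}$, so that $\dim(W/E_A)=r-|A|$.

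By Carathéodory's theorem for cones, we can replace $(\eta_i^G)_{i\in I_{00}}$ by a nonnegative vector whose support $B(A)$ lies in the old support and has at most $r-|A|$ elements, changing $\nabla_xL$ only by an element of $E_A$. Also set $\eta_i^H:=0$ for $i\in\bar A\setminus A$. Then restore $\nabla_xL=0$ by adjusting $\mu$ and $\eta_i^H$, $i\in I_{0+}\cup A$. These components are free in a weak multiplier.

Call the result $\nu_A$. On $\bar A$ we still have $\eta_i^G=0$. On $I_{00}\setminus\bar A$, the components $\eta_i^H$ are unchanged and the support of $\eta^G$ has not grown. Hence $\nu_A$ is an M-multiplier, $B(A)\cap\bar A=\emptyset$, and $\eta_i^H\ge0$ for $i\in I_{00}\setminus A$. So $\nu_A$ serves every $Z$ with $A\subseteq Z\subseteq I_{00}\setminus B(A)$.

Lemma 4.1 now gives (a). Part (b) follows from (a) and Theorem 3.3 (a). □

## 5. Sharpness of the bounds

Let $\sigma(x)$ denote the sum of the coordinates of $x$. The following construction forces a point of the standard simplex onto one of its facets and repeats this inside every facet.

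**Lemma 5.1.** *For every $n\ge1$ there are an index set $I$ with $|I|=a_n-1$, linear functions $G_i,H_i$ on $\mathbb R^n$, and points $u^i$ with $\sigma(u^i)=1$, $i\in I$, such that:*

(i) *No $x$ with $\sigma(x)>0$ satisfies $H_i(x)\ge0$ and $G_i(x)H_i(x)\le0$ for all $i\in I$.*

(ii) *We have $H_j(u^i)\ge0$ for all $i,j$, and $G_j(u^i)H_j(u^i)\le0$ for $j\ne i$.*

(iii) *Some $i_0\in I$ satisfies $G_{i_0}(u^i)\le0$ for all $i\ne i_0$.*

(iv) *All coordinate functions occur among the $H_i$.*

*Proof.* For $n=1$, take $G(x)=H(x)=x$ and $u=1$.

Let $n\ge2$, and mark the data for dimension $n-1$ by primes. Fix $\theta$ with $1/n<\theta<1/(n-1)$. Let $b\in\mathbb R^{n-1}$ have all coordinates equal to $1/(n-1)$. For $\varepsilon>0$, the linear map

$$
Sx:=\sigma(x)b+\varepsilon\,(x-\sigma(x)b)
$$

is invertible and preserves $\sigma$. Replacing the primed data by $Su'^{\,i}$, $G_i'\circ S^{-1}$ and $H_i'\circ S^{-1}$ preserves (i)–(iii), which are the only properties of these data that we use. Taking $\varepsilon$ small, we may therefore assume that all coordinates of all $u'^{\,i}$ exceed $\theta$.

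Put $I:=[n]\cup([n]\times I')$, so that $|I|=na_{n-1}=a_n-1$. Let $\pi_k$ delete the $k$th coordinate. With a constant $c>0$ to be chosen, define

$$
\begin{aligned}
H_k(x)&:=x_k, & G_k(x)&:=\theta\sigma(x)-x_k,\\
H_{(k,i)}(x)&:=H_i'(\pi_kx)+cx_k,\qquad & G_{(k,i)}(x)&:=G_i'(\pi_kx)-cx_k .
\end{aligned}
$$

Let $u^k$ have $k$th coordinate $1-(n-1)\theta>0$ and all other coordinates $\theta$. Let $u^{(k,i)}$ arise from $u'^{\,i}$ by inserting a zero in position $k$. Property (iv) is clear.

For (i), suppose that $x$ satisfies all constraints and $\sigma(x)>0$. If all $x_k$ were positive, then $x_k\ge\theta\sigma(x)$ for all $k$, contradicting $n\theta>1$. So $x_k=0$ for some $k$, and $\pi_kx$ contradicts (i) in dimension $n-1$.

For (ii), consider first the pair $(G_k,H_k)$. Every constructed point has nonnegative coordinates. Each of them other than $u^k$ has $k$th coordinate either zero or at least $\theta$, and so satisfies $G_kH_k\le0$.

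Next consider the pair indexed by $(k,j)$. At the points $u^{(k,i)}$, the required inequalities are inherited from dimension $n-1$. All other constructed points have a positive $k$th coordinate. For one sufficiently large $c$, they satisfy $H_{(k,j)}>0>G_{(k,j)}$, for all $k$ and $j$. This proves (ii), and also (iii) with $i_0=(1,i_0')$. □

We also use Tarsi's lemma [2]: *an unsatisfiable Boolean formula in conjunctive normal form that becomes satisfiable upon deletion of any clause has more clauses than occurring variables.*

**Theorem 5.2.** *Let $n\ge1$.*

(a) *There is a program* (1) *on $\mathbb R^n$ with linear data and a minimizer $x^*$ at which every family of weak multipliers that is complete on $I_{00}$ has at least $a_n$ members.*

(b) *There is a program* (1) *on $\mathbb R^n$ with affine data, $l=a_{n+1}-2$, and a global minimizer $x^*$ with $f(x^*)>0$ and bounded $K$, for which the following holds. Every family of dual tuples of positive value that is complete on $[l]$ has at least $a_{n+1}-1$ members, and deleting any product constraint lowers the optimal value.*

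*Hence the bounds in Theorems 4.3, 4.4 and 4.6 are best possible.*

*Proof.* For (a), take the constraints of Lemma 5.1 and $f:=-\sigma$. By (i), $x^*=0$ is a global minimizer. We have $I_{00}=I$, $l=a_n-1$ and $f(u^i)=-1$, and (iv) gives $r=n$. Weak multipliers at $x^*$ give dual tuples of value 0.

For (b), apply Lemma 5.1 in dimension $n+1$, and identify the hyperplane $\sigma=1$ affinely with $\mathbb R^n$. Put $f:=G_{i_0}$ and $g:=-H_{i_0}$, and use the remaining $a_{n+1}-2$ pairs as vanishing constraints. By (iv), the set $\{g\le0,\ H\ge0\}$ lies in the standard simplex. The feasible set is thus compact, and it contains $u^{i_0}$ by (ii). By (i), $f>0$ on it. By (iii), $f(u^i)\le0$ for $i\ne i_0$.

In both programs, number the vanishing constraints by $[l]$. For each $i\in[l]$, the point $u^i$ satisfies every constraint except the $i$th product constraint. Moreover, $f(u^i)$ is smaller than the optimal value and than the value of each tuple under consideration. This proves the assertion on deleting a constraint. It remains to show that a complete family has at least $l+1$ members.

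Pass to an inclusion-minimal complete subfamily. To each member associate the clause

$$
\bigvee_{i:\ \eta_i^G>0}z_i\ \ \vee\bigvee_{i:\ \eta_i^H<0}\neg z_i .
$$

This clause is false at the indicator vector of $Z$ exactly when the member serves $Z$ in $[l]$. The clauses therefore form a minimally unsatisfiable formula.

Fix $i\in[l]$, and take a member serving $\{j\mid H_j(u^i)=0\}$. If it had $\eta_i^G=0$, all its terms would be nonpositive at $u^i$. Lemma 3.2 would then show that $f(u^i)$ is at least its value, which is false. So every variable $z_i$ occurs, and Tarsi's lemma yields at least $l+1$ clauses. □

## 6. Second-order optimality conditions

In this section the data are twice continuously differentiable. Second-order conditions with branch-dependent or direction-dependent multipliers are known [14, 8], as are conditions under constant rank assumptions for complementarity constraints [9]. What Theorem 4.6 adds is a bound on the number of Hessians to be examined.

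For an M-multiplier $\nu$ at $x^*$, put

$$
\mathcal C(\nu):=\{d\in\mathcal L_{\rm MPVC}(x^*)\mid\nabla\tau(x^*)^Td=0\text{ for all terms }\tau\text{ of }\nu\}.
$$

For a multiplier of a strongly stationary point, this is the cone used in [11, Section 4].

We say that *MPVC-CRCQ* holds at $x^*$ if every subfamily of

$$
\nabla g_i\ (i\in I_g),\qquad\nabla h_j\ (j=1,\dots,p),\qquad\nabla H_i\ (i\in I_0),\qquad\nabla G_i\ (i\in I_{+0}\cup I_{00})
$$

has constant rank near $x^*$. *Quadratic growth* means that $f(x)\ge f(x^*)+\kappa\|x-x^*\|^2$ for some $\kappa>0$ and all feasible $x$ near $x^*$.

We use two facts on standard nonlinear programs.

* If, for some KKT multiplier, the Hessian form of the Lagrangian is positive on all nonzero critical directions, then quadratic growth holds [7].
* At a local minimizer satisfying the constant rank constraint qualification, KKT multipliers exist [15], and for each of them this form is nonnegative on the critical cone [3].

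**Corollary 6.1.** *Let $x^*\in X$, and let $r$ be as in* (7).

(a) *Let $\mathcal F$ be a family of M-multipliers at $x^*$ that is complete on $I_{00}$. If*

$$
d^T\nabla^2_{xx}L(x^*,\nu)d>0\qquad\forall\,\nu\in\mathcal F,\ d\in\mathcal C(\nu)\setminus\{0\},\tag{8}
$$

*then quadratic growth holds at $x^*$.*

(b) *Let $x^*$ be a local minimizer satisfying MPVC-CRCQ. Then there is a family $\mathcal F$ of at most $a_r$ M-multipliers that is complete on $I_{00}$. Every such family satisfies* (8) *with $\ge$ in place of $>$, and it satisfies* (8) *itself if and only if quadratic growth holds.*

*Proof.* If $\nu$ serves $Z$, the critical cone of NLP$(Z)$ is $\mathcal L_Z\cap\mathcal C(\nu)$. Conversely, let $d\in\mathcal C(\nu)$ and put

$$
Z:=\{i\in I_{00}\mid\nabla H_i(x^*)^Td=0,\ \eta_i^G=0\}.
$$

If $i\in I_{00}$ and $\eta_i^H\neq0$, then $\eta_i^G=0$ and $\nabla H_i(x^*)^Td=0$, so $i\in Z$. Hence $\nu$ serves $Z$. For $i\in I_{00}\setminus Z$, we have $\nabla H_i(x^*)^Td>0$ or $\eta_i^G>0$, and either implies $\nabla G_i(x^*)^Td\le0$. Hence $d\in\mathcal L_Z$. Thus $\mathcal C(\nu)$ is the union of the critical cones of the branches served by $\nu$.

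In (a), the first fact now gives quadratic growth on each of the finitely many branches, and therefore on $X$.

In (b), each branch satisfies the constant rank constraint qualification. The second fact, Lemma 2.3 and Theorem 4.6 give the family and the nonstrict inequality. Under quadratic growth, apply that inequality to the objective $f-\kappa\|\cdot-x^*\|^2$, which has the same multipliers and cones. This yields (8), and the converse is (a). □

Under MPVC-LICQ, the multiplier at a local minimizer is unique and forms a complete family by itself. A multiplier of a strongly stationary point always does so. Hence Corollary 6.1 contains [11, Theorems 4.3 and 4.4].

## 7. Final remarks

Under the hypotheses of Theorems 4.3 (b) and 4.6 (b), the sufficient conditions of [11] extend to characterizations of global and local optimality. The worst-case numbers of multipliers are exactly $\lfloor e\,(n+1)!\rfloor-1$ and $\lfloor e\,n!\rfloor$.

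Our families are indexed by sets of constraints, so they are never larger than the family of all branches. The bounds are a gain when there are many vanishing constraints compared with $n$ or $r$. No gain is possible in general for $l\le n$. Indeed, take $G_i=H_i=x_i$ and $f=-(x_1+\dots+x_l)$. Each weak multiplier at the origin satisfies $\eta_i^G-\eta_i^H=1$ for all $i$ and so serves at most one set, which forces $2^l$ multipliers. We leave open the exact worst case of the local count for $n<l<a_n-1$.
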